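# The worst-case extension complexity of the size-K stable set polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a conflict graph on $n$ nodes, we study linear descriptions of the convex hull of its stable sets of size $K$. Enumerating these sets gives an extended formulation with at most $n^K$ inequalities. We prove that this exponent is optimal for every fixed $K\ge 2$: there are graphs for which every linear extended formulation has $n^{K-o(1)}$ inequalities. The case $K=2$ shows that the worst-case extension complexity of edge polytopes, and of stable set polytopes of bipartite graphs, is $n^{2-o(1)}$. For the latter, the best previous lower bound was $\Omega(n\log n)$. The graphs come from a random construction, and the proof uses only their clique inequalities.

**Keywords** Stable sets, Conflict graphs, Extended formulations, Combinatorial optimization

## 1 Introduction

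Let $G=(V,E)$ be an undirected graph on $n$ nodes, and let $K\ge2$ be a fixed integer. We study the convex hull $\mathrm{STAB}_K(G)$ of the incidence vectors of the stable sets of cardinality $K$. We ask how many inequalities are needed to describe it when additional variables are allowed. This number is the *extension complexity* of the polyhedron.

The question arises whenever $K$ pairwise compatible objects must be chosen at minimum cost, as with disjoint routes in a survivable network. Botton, Fortz and Gouveia [2] obtained a compact description of the 2 edge-disjoint 3-paths polyhedron by viewing it as $\mathrm{STAB}_2(G)$ for a conflict graph $G$. They then applied the description of Janssen and Kilakos [13]. That description has one inequality per clique, and only a few are needed for the conflict graphs of [2]. They proposed to follow a similar approach for larger $K$. It is therefore natural to ask what the reduction to stable sets gives by itself: does $\mathrm{STAB}_K(G)$ always have a formulation substantially smaller than the list of all $K$-tuples of nodes?

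For $K=2$, the polyhedron is the edge polytope of the complement of $G$. Fiorini et al. [5] gave a formulation of size $O(n^2/\log n)$. Aprile et al. [1] deduced the same bound for stable set polytopes of bipartite graphs, and proved a lower bound of $\Omega(n\log n)$ for incidence graphs of projective planes. To our knowledge, no published lower bound for either problem has an exponent larger than 1.

For general $K$, Gajarský et al. [7] showed that stable sets of size at most $K$ have no formulation of size $f(K)\,n^{O(1)}$, whatever the function $f$. Without a bound on the cardinality, superpolynomial lower bounds were proved by Fiorini et al. [6] and strengthened by Göös et al. [9]. The work of Göös [8] gives a superpolynomial bound from the clique inequalities alone. These results do not determine the exponent for any fixed $K\geq 2$.

This paper determines the exponent for every fixed $K\ge2$. For each $\varepsilon>0$ and all large $n$, some graph on $n$ nodes requires $n^{K-\varepsilon}$ inequalities (Theorem 1). The bound also holds for relaxations that enforce the clique inequalities up to a small constant error, depending on $K$ and $\varepsilon$. In particular, the upper bounds of [1,5] are optimal up to a factor $n^{o(1)}$.

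The proof uses two known methods. The first is a weighting argument in which some entries of a slack matrix are covered too often, as in Rothvoss [15] and in [9]. The second transfers a lower bound from a finite Boolean problem to a large matrix, as in Chan et al. [4] and Göös et al. [10,11]. Such transfers lose a constant factor in the exponent. We avoid the effect of this loss with a Boolean problem that remains hard when all but one of its $K$ inputs are known. Its hardness exceeds the number of ones in these inputs by an arbitrarily large factor, which allows us to use a very small random sample of nodes.

Section 2 defines the formulations under study and recalls the weighting argument. Section 3 constructs the Boolean problem. Section 4 derives from it a conflict graph and a class of valid inequalities. In Section 5 we show that no small formulation implies all these inequalities.

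## 2 Formulation

We write $[j]=\{1,\dots,j\}$ and $x_+=\max\{x,0\}$. All measures are non-negative measures on finite sets. Let $\mathcal S$ be the family of stable sets of size $K$ in $G$, assumed non-empty. Then $\mathrm{STAB}_K(G)$ is the projection on the $x$ variables of the system (ENUM):

$$x_v=\sum_{\mathbf a\in\mathcal S:\,v\in \mathbf a}y_{\mathbf a}\quad (v\in V),\qquad \sum_{\mathbf a\in\mathcal S}y_{\mathbf a}=1,\qquad y_{\mathbf a}\ge0\quad(\mathbf a\in\mathcal S).$$

The *size* of a system of linear equations and inequalities is its number of inequalities. Thus (ENUM) has size at most $\binom nK$.

**Definition 1 (Relaxation)** Let $0\le\gamma\le1$. A linear system in $x\in\mathbb R^V$ and any number of other variables is a *$\gamma$-relaxation* of $\mathrm{STAB}_K(G)$ if its projection on $x$ contains $\mathrm{STAB}_K(G)$ and satisfies

$$\sum_{v\in Q}x_v\le1+\gamma\qquad\text{for every clique }Q\text{ of }G. \tag{1}$$

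An exact extended formulation is a $\gamma$-relaxation for every $\gamma$.

Given a finite family of cliques $(Q_z)_{z\in\Omega}$, consider the matrix

$$M(z,\mathbf a)=1+\gamma-|\mathbf a\cap Q_z|,\qquad z\in\Omega,\ \mathbf a\in\mathcal S. \tag{2}$$

For a real matrix $W$ with the same index sets and for $Z\subseteq\Omega$, put $W(Z,\mathbf a)=\sum_{z\in Z}W(z,\mathbf a)$. The first part of the next lemma is the factorization argument of Yannakakis [16], in its form for relaxations [3]. The second is the hyperplane separation bound, due to Fiorini (see [15]).

**Lemma 1**

1. *If $\mathrm{STAB}_K(G)$ has a $\gamma$-relaxation of size $r$, then $M$ is a sum of at most $r+1$ non-negative matrices of rank one.*
2. *Suppose that $B>0$ and that $\sum_{\mathbf a\in\mathcal S}W(Z,\mathbf a)_+\le B$ for every $Z\subseteq\Omega$. Then every expression of $M$ as a sum of non-negative matrices of rank one has at least $\langle W,M\rangle/(2B)$ terms.*

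*Proof* For each $\mathbf a\in\mathcal S$, choose a solution of the system that projects to the incidence vector of $\mathbf a$. Let $\beta_j(\mathbf a)\geq0$ be its slack in the $j$-th inequality, and put $\beta_0(\mathbf a)=1$. Linear programming duality applied to (1) gives multipliers $\alpha_j(z)\ge0$ with $M(z,\mathbf a)=\sum_{j=0}^r\alpha_j(z)\beta_j(\mathbf a)$.

For the second part, consider one term $\alpha(z)\beta(\mathbf a)$. Its entries are at most 2, so after scaling we have $0\le\alpha\le1$ and $0\le\beta\le2$. Its inner product with $W$ is at most $2\sum_{\mathbf a}\big(\sum_z\alpha(z)W(z,\mathbf a)\big)_+$. This is a convex function of $\alpha\in[0,1]^\Omega$. It is maximized at a 0/1 vector, and is therefore at most $2B$. □

## 3 Properties of intersecting families of sets

In this section we construct the finite problem behind the lower bound.

**Definition 2 (Patterns and cells)** A *pattern* on a finite set $U$ is a tuple $\varphi=(X_1,\dots,X_K)$ of pairwise disjoint subsets of $U$. Its size is $|\varphi|=\sum_i|X_i|$. A pattern $\varphi$, an index $i$ and a set $I\subseteq U$ determine a *cell*, which consists of all patterns $(X'_1,\dots,X'_K)$ such that

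$$X'_j=X_j\quad(j\ne i),\qquad X'_i\cap I=X_i\cap I .$$

We call $i$ the *free index* of the cell and $|I|$ its *order*.

For fixed $i$ and $I$, the cells partition the set of patterns.

We begin with $K=2$. Informally, the next result says that a cell of moderate order which excludes all small members of a certain family is overcounted by a second measure $\nu$. It is essential that this holds for both free indices, and that $t$ is arbitrary.

**Proposition 1** *For every positive integer $t$ there are a finite set $U$, a positive integer $s$, families $\mathcal X,\mathcal Y$ of subsets of $U$, and measures $\mu,\nu$ on the patterns $(X,Y)$ with $|X|,|Y|\le s$, with the following properties.*

1. *Every member of $\mathcal X$ meets every member of $\mathcal Y$.*
2. *The measure $\mu$ has total mass 1, and $X\notin\mathcal X$, $Y\notin\mathcal Y$ on its support. The measure $\nu$ has total mass at most $1/t$.*
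3. *Let $C$ be a cell with free index 2 and order at most $ts$, such that $\mu(C)>0$. Then $\nu(C)\ge2\mu(C)$, or $C$ contains a pattern with $Y\in\mathcal Y$ and $|Y|\le s$. The symmetric statement holds for free index 1 and the family $\mathcal X$.*

*Proof* Put $\lambda=1056\,t^2$ and $\delta=1/(96t)$. Choose an integer $b\ge128\lambda(1+\ln(1/\delta))$, and let $\ell=\lambda b^2$, an even number.

A *square* in $\Gamma=[w]\times[w]$ is a product of two $b$-element subsets of $[w]$. By the Kővári–Sós–Turán theorem [14], for fixed $b$, a subset of $\Gamma$ containing no square has $O(w^{2-1/b})$ elements. We fix $w$ so large that every subset with at least half of the elements of $\Gamma$ contains a square. Put

$$q=|\Gamma|,\qquad f=b^2q,\qquad s=3\ell f .$$

*The families.* A *gadget* consists of an *array* $\Gamma\times\Gamma$ and a *reserve* of $32tf$ further points. The rows and columns of the array are indexed by $\Gamma$. For a square $R$, we call $R\times\Gamma$ a *row band* and $\Gamma\times R$ a *column band*. Each band has $f$ points. The set $U$ is the disjoint union of $\ell^2$ gadgets, placed in an $\ell\times\ell$ grid.

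- A first set $X$ *wins* a gadget if it contains a row band, or if it meets every column band and contains more than half of the reserve.
- A second set $Y$ *wins* a gadget if it contains a column band, or if it meets every row band and contains more than half of the reserve.

In each of the four combinations, sets $X$ and $Y$ that win the same gadget intersect. Let $\mathcal X$ consist of the sets $X$ that win all gadgets on some horizontal line of the grid. Let $\mathcal Y$ consist of the sets $Y$ that win all gadgets on some vertical line. Property 1 follows. Winning a gadget takes at least $f$ points, so every member of either family has at least $\ell f$ points.

*The measures.* Let $p=1/(16\lambda q)$. Under the distribution $\mu_0$, each array point independently goes to $X$ with probability $p$, to $Y$ with probability $p$, and otherwise to neither. Reserve points are not used. Each set has expected size $p\ell^2q^2=\ell f/16$. Let $\mu$ be $\mu_0$ conditioned on $|X|,|Y|\le\ell f/4$. By Markov's inequality, $\mu\le2\mu_0$.

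Put $p_1=p/(1-p)$ and $p_2=p_1/(1-\delta)$, so that $p\le p_2\le2p$. We define a second distribution $\nu_0$ in three steps.

- Draw $X$ from its marginal under $\mu_0$.
- In each gadget, draw sets $R_1,R_2\subseteq[w]$ by keeping every element independently with probability $\delta$. Let $H$ be the union, over all gadgets, of the rows indexed by $R_1\times R_2$.
- Put each array point outside $X\cup H$ into $Y$ independently with probability $p_2$.

Let $\nu_1$ be the restriction of $\nu_0$ to $|X|,|Y|\le s$, without normalization. Transposing the grid and all arrays, and exchanging $X$ and $Y$, preserves $\mu$ and exchanges the two families. Let $\nu_2$ be the image of $\nu_1$ under this symmetry, and put $\nu=(\nu_1+\nu_2)/(2t)$. Property 2 holds.

*The cells.* By symmetry it suffices to treat a cell

$$C=\{(X,Y):X=X_0,\ Y\cap I=P\}$$

with $|I|\le ts$ and $\mu(C)>0$. The sets $X_0$ and $P$ are then disjoint, consist of array points, and have at most $\ell f/4$ points each. The points forbidden to $Y$ form the set $F=X_0\cup(I\setminus P)$, and $|F|\le4t\ell f$. Call a gadget *closed* if $F$ contains one of its row bands.

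**Case 1: fewer than $\ell/2$ gadgets are closed.** There are at most $\ell/4$ gadgets in which $F$ contains at least half of the reserve. Hence more than $\ell/4$ vertical lines contain neither such a gadget nor a closed one.

Call a gadget *crowded* if $F$ has more than $q/2$ points in its array. There are at most $8t\ell b^2$ crowded gadgets. Thus one of the vertical lines just found contains at most $32tb^2$ of them. We win each gadget on this line with points outside $F$.

- If the gadget is not crowded, at least half of its columns avoid $F$. Their indices contain a square, and we take the corresponding column band. This uses $f$ points.
- If it is crowded, we take all reserve points outside $F$, and one point outside $F$ in each row that has such a point. Since the gadget is not closed, these points meet every row band. This uses at most $32tf+q\le33tf$ points.

Let $Y$ consist of these points and $P$. Then $(X_0,Y)\in C$, $Y\in\mathcal Y$, and

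$$|Y|\le \ell f/4+\ell f+32tb^2\cdot33tf=\ell f/4+2\ell f\le s .$$

**Case 2: at least $\ell/2$ gadgets are closed.** Select a row band contained in $F$ in each of $\ell/2$ closed gadgets. Let $N$ be the set of array points of $F\setminus X_0$. Then $|N|\le3t\ell f$, and the selected bands contain at least $\ell f/2-|X_0|\ge\ell f/4$ points of $N$. Writing $\pi_0=\mu_0(X=X_0)$, we have

$$\mu_0(C)=\pi_0\,p_1^{|P|}(1-p_1)^{|N|}. \tag{3}$$

The set $H$ contains all selected bands exactly when $b\ell$ specified elements are kept in the sets $R_1,R_2$. This has probability $\delta^{b\ell}$. Condition on this event, which leaves the other choices independent.

No point of $P$ lies in a selected band, so each point of $P$ avoids $H$ with conditional probability at least $1-\delta$. These events are decreasing in the remaining choices. By Harris's inequality [12], decreasing events of independent Bernoulli variables are positively correlated. Thus $P\cap H=\emptyset$ with conditional probability at least $(1-\delta)^{|P|}$, and

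$$\nu_0(C)\ge\pi_0\,\delta^{b\ell}(1-\delta)^{|P|}\,p_2^{|P|}\,(1-p_2)^{|N|-\ell f/4}. \tag{4}$$

We have $(1-\delta)p_2=p_1$ and

$$\frac{1-p_2}{1-p_1}=1-\frac{\delta p_2}{1-p_1}\ge\exp(-4\delta p_2).$$

Dividing (4) by (3), and using $p_2f\ge b^2/(16\lambda)$ and the choice of $b$, we obtain

$$\frac{\nu_0(C)}{\mu_0(C)}\ge\delta^{b\ell}\exp\Big(p_2\ell f\big(\tfrac14-12\delta t\big)\Big)=\delta^{b\ell}\exp(p_2\ell f/8)\ge\exp(b\ell)\ge16t .$$

Under $\nu_0$, conditionally on $H$ and on $C$, the expected size of $Y\setminus P$ is at most $p_2\ell^2q^2\le\ell f/8$. Hence $|Y|\le s$ with conditional probability at least $1/2$. It follows that $\nu_1(C)\ge8t\mu_0(C)\ge4t\mu(C)$, and so $\nu(C)\ge2\mu(C)$. □

We now pass to arbitrary $K$. Given families $\mathcal X_1,\dots,\mathcal X_K$, define the *slack* of a pattern by

$$\sigma(X_1,\dots,X_K)=1-|\{i:X_i\in\mathcal X_i\}| .$$

If members of different families always intersect, the slack is 0 or 1.

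**Proposition 2** *For all integers $K\ge2$ and $t\ge1$ there are a finite set $U$, a positive integer $s$, families $\mathcal X_1,\dots,\mathcal X_K$ of subsets of $U$, and measures $\mu^+,\mu^-$ on the patterns of size at most $s$, such that:*

1. *for $i\ne j$, every member of $\mathcal X_i$ meets every member of $\mathcal X_j$;*
2. *$\mu^+$ has total mass 1, and $\sum_\varphi(\mu^+(\varphi)-\mu^-(\varphi))\,\sigma(\varphi)\ge1/2$;*
3. *$\mu^-(C)\ge2\mu^+(C)$ for every cell $C$ of order at most $ts$.*

*Proof* Apply Proposition 1 with $K^2t$ in place of $t$, and denote its set and integer by $U_0$ and $s_0$. Put $s=K^2s_0$. Let $U$ be the disjoint union of copies $U_{ij}$ of $U_0$, one for each pair $i<j$. A set belongs to $\mathcal X_i$ if its part in $U_{ij}$ belongs to $\mathcal X$ for all $j>i$, and its part in $U_{ji}$ belongs to $\mathcal Y$ for all $j<i$. This gives property 1.

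A choice of a pattern $(X,Y)$ in each copy $U_{ij}$ defines a pattern on $U$, by giving $X$ to index $i$ and $Y$ to index $j$. If all chosen sets have at most $s_0$ points, this pattern has size at most $s$. Let $\mu^+$ be the product of the measures $\mu$ over all copies. Let $\nu_{ij}$ be the same product with $\nu$ in place of $\mu$ in the copy $U_{ij}$. Define $\mu^-$ as $\sum_{i<j}\nu_{ij}$, plus an additional mass 2 on every pattern of slack 0 and size at most $s$.

The slack is 1 on the support of $\mu^+$. The measures $\nu_{ij}$ have combined mass at most $\binom K2/(K^2t)\le1/2$. This gives property 2.

Let $C$ be a cell with free index $i$, order at most $ts=K^2ts_0$, and $\mu^+(C)>0$. It induces a cell in each copy involving $i$, and a single pattern in each other copy. The value $\mu^+(C)$ is the product of their $\mu$-measures. If $\nu\ge2\mu$ on one of the induced cells, the corresponding product measure gives $\mu^-(C)\ge2\mu^+(C)$.

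Otherwise, Proposition 1 supplies, in every copy involving $i$, a member of the required family that has at most $s_0$ points and is consistent with the induced cell. Together these give a pattern in $C$ of size at most $s$ with $X_i\in\mathcal X_i$. Its slack is 0, so $\mu^-(C)\ge2\ge2\mu^+(C)$. □

## 4 Valid inequalities for a random conflict graph

Fix $K\ge2$ and $0<\varepsilon\le1$. Put $\theta=\lceil8K/\varepsilon\rceil$ and apply Proposition 2 with $t=9^KK\theta$. Let

$$m=|U|,\qquad g=\theta s,\qquad h=Kg,\qquad\text{so that}\qquad ts=9^Kh .$$

From now on these numbers are constants, and asymptotic notation refers to an integer $k\to\infty$.

The node set of $G$ consists of $K$ classes $V_1,\dots,V_K$ with $k^g$ nodes each. For every node $a$ and every $u\in U$, draw a set $a(u)\subseteq[k^2]$ by keeping each element with probability $1/k$. All choices are independent. Two distinct nodes $a,a'$ are adjacent if they lie in the same class, or if $a(u)\cap a'(u)\ne\emptyset$ for some $u$. A stable set of size $K$ is thus a tuple $\mathbf a=(a_1,\dots,a_K)$, with $a_i\in V_i$, such that $a_1(u),\dots,a_K(u)$ are pairwise disjoint for every $u$.

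Let $\Omega=[k^2]^U$. For $z\in\Omega$, the *trace* of a node $a$ is $X_a(z)=\{u\in U:z_u\in a(u)\}$. Define

$$Q_z=\bigcup_{i=1}^K\{a\in V_i:X_a(z)\in\mathcal X_i\}.$$

**Proposition 3** *Each $Q_z$ is a clique, so the inequalities*

$$\sum_{a\in Q_z}x_a\le1,\qquad z\in\Omega, \tag{5}$$

*are valid for $\mathrm{STAB}_K(G)$. For $\mathbf a\in\mathcal S$, the traces of $a_1,\dots,a_K$ form a pattern $\varphi(z,\mathbf a)$, and $1-|\mathbf a\cap Q_z|=\sigma(\varphi(z,\mathbf a))$.*

*Proof* If the traces of two nodes $a,a'$ share a point $u$, then $z_u\in a(u)\cap a'(u)$ and the nodes are adjacent. Hence the traces of a stable set are pairwise disjoint. By property 1 of Proposition 2, nodes of $Q_z$ in different classes are adjacent. Nodes in the same class are adjacent by construction. The last identity is the definition of $\sigma$. □

We also need the sets $a(u)$ to sample accurately every sufficiently spread distribution on a few coordinates, apart from a small set of exceptional nodes.

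**Definition 3 (Tests)** A distribution on $[k^2]^S$ is *spread* if, for every non-empty $S'\subseteq S$, each value of its marginal on $S'$ has probability at most $k^{-3|S'|/2}$. A *test* consists of a non-empty set $S\subseteq U$ with $|S|\le s+1$, a map $\omega:S\to[K]$, and a spread distribution $\zeta$ on $[k^2]^S$. A tuple $(a_i)_{i\in\omega(S)}$, with $a_i\in V_i$, *fails* the test if

$$k^{|S|}\,\zeta\Big(\prod_{u\in S}a_{\omega(u)}(u)\Big)\notin[0.9,\,1.1].$$

**Lemma 2** *There is a constant $c>0$ such that, for all large $k$, some outcome of the construction has the following properties.*

1. *Every set $a(u)$ has size between $k-k^{2/3}$ and $k+k^{2/3}$, and no two nodes have the same system of sets.*
2. *$|\mathcal S|\ge ck^h$.*
3. *For every test $(S,\omega,\zeta)$, some set of at most $Kk^{2s+3}$ nodes, taken from the classes indexed by $\omega(S)$, meets every failing tuple.*

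*Proof* The number of nodes is polynomial in $k$, and two given nodes have the same sets with probability at most $\exp(-k)$. Together with Chernoff's bound, this shows that property 1 has probability $1-o(1)$.

Each of the $k^h$ tuples in $V_1\times\dots\times V_K$ is stable with probability at least $(1-K^2/k^2)^{mk^2}\ge2c$, where $c=\exp(-2K^2m)/2$. The fraction of stable tuples lies in $[0,1]$, so property 2 has probability at least $c$. It remains to show that property 3 has probability $1-o(1)$.

Given a test, round every probability of $\zeta$ down to a multiple of $k^{-3s-4}$. The resulting measure $\tilde\zeta$ satisfies the same bounds on its marginals, and has lost mass at most $k^{-s-2}$. For a fixed tuple put

$$\xi(x)=\prod_{u\in S}\big(k\cdot\mathbf 1[x_u\in a_{\omega(u)}(u)]\big),\qquad D=\sum_x\tilde\zeta(x)(\xi(x)-1).$$

We have $\mathbb E\,\xi(x)=1$ and $0\le\xi(x)\le k^{s+1}$. For large $k$, a failing tuple therefore has $|D|>0.05$.

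We bound the moment of $D$ of even order $\tau=(2s+4)(h+2)$. For a sequence $x^1,\dots,x^\tau$, let $c_j$ be the number of coordinates in which $x^j$ agrees with an earlier member. Every product of a subfamily of the $\xi(x^j)$ has expectation at most $k^{c_1+\dots+c_\tau}$. Hence

$$\Big|\mathbb E\prod_{j=1}^\tau(\xi(x^j)-1)\Big|\le2^\tau k^{c_1+\dots+c_\tau}. \tag{6}$$

By independence, the expectation in (6) is zero unless every member agrees with another member in some coordinate. Suppose this is so. Members with $c_j=0$ differ from each other in every coordinate. Each of them therefore agrees somewhere with a member having $c_j>0$, and one such member can serve at most $s+1$ of them. Thus at least $\tau/(s+2)$ of the $c_j$ are positive.

For fixed $x^1,\dots,x^{j-1}$, the bounds on the marginals give

$$\sum_{x^j:\,c_j>0}\tilde\zeta(x^j)\,k^{c_j}\le\sum_{\emptyset\ne S'\subseteq S}\tau^{|S'|}k^{-3|S'|/2}k^{|S'|}=O(k^{-1/2}).$$

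The corresponding sum over $c_j=0$ is at most 1. Fix the set of indices with $c_j>0$, sum over $x^\tau,\dots,x^1$ in this order, and then add over these sets of indices. This gives

$$\mathbb E D^\tau=O\big(k^{-\tau/(2s+4)}\big)=O(k^{-h-2}).$$

Hence $\Pr(|D|>0.05)\le k^{-h-1}$ for large $k$, uniformly over all tests.

Tuples without common nodes are independent. Put $R=k^{2s+3}$. For fixed $(S,\omega,\tilde\zeta)$, the probability that some $R$ pairwise disjoint tuples all have $|D|>0.05$ is at most $(k^hk^{-h-1})^R=k^{-R}$. There are at most $(K+1)^mk^{(3s+5)k^{2s+2}}=o(k^R)$ triples $(S,\omega,\tilde\zeta)$. So, with probability $1-o(1)$, no test has $R$ pairwise disjoint failing tuples. The nodes of a maximal family of disjoint failing tuples then form the required set. □

We fix such an outcome for the rest of the paper, and assume throughout that $k$ is large.

## 5 The size-K stable set polyhedron

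We now apply Lemma 1 to the cliques $Q_z$. Subsection 5.1 defines the weights and bounds $\langle W,M\rangle$ from below. Subsection 5.2 relates subsets of $\Omega$ to the cells of Section 3, and Subsection 5.3 derives the bound $B$. The main result and its consequences are in Subsection 5.4.

### 5.1 The weights

For $z\in\Omega$ and $\mathbf a\in\mathcal S$, put

$$W(z,\mathbf a)=\frac{k^{|\varphi|}}{|\Omega|}\big(\mu^+(\varphi)-\mu^-(\varphi)\big),\qquad\text{where }\varphi=\varphi(z,\mathbf a).$$

Write $\rho(Z)=|Z|/|\Omega|$ for the density of $Z\subseteq\Omega$. Since $\mu^+$ is a probability measure on patterns of size at most $s$,

$$W(Z,\mathbf a)_+\le k^s\rho(Z). \tag{7}$$

Let $\|\mu^-\|$ be the total mass of $\mu^-$. It is at least 2, by property 3 of Proposition 2. We use the matrix (2) with $\gamma=1/(4\|\mu^-\|)$, a number that depends only on $K$ and $\varepsilon$.

**Lemma 3** *We have $\langle W,M\rangle\ge ck^h/5$.*

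*Proof* Fix $\mathbf a\in\mathcal S$ and let $z$ be uniform in $\Omega$. The coordinates of $z$ are independent. By property 1 of Lemma 2, each pattern $\varphi$ occurs with probability $(1+o(1))k^{-|\varphi|}$, uniformly in $\mathbf a$. By Propositions 2 and 3,

$$\sum_zW(z,\mathbf a)M(z,\mathbf a)=\sum_\varphi\big(\mu^+(\varphi)-\mu^-(\varphi)\big)\big(\sigma(\varphi)+\gamma\big)+o(1)\ge\frac12-\frac14-o(1).$$

Summing over at least $ck^h$ stable sets gives the result. □

### 5.2 Reduction to cells

A *piece* is a non-empty set $Z\subseteq\Omega$, together with a set $I\subseteq U$ of *fixed coordinates*, with two properties. The restriction $z_I$ is constant on $Z$, and $z_{U\setminus I}$ has a spread distribution when $z$ is uniform in $Z$. The following lemma is the density-restoring partition of [10,11], with our parameters.

**Lemma 4** *Let $\Delta\ge h$ and $\rho(Z)\ge k^{-\Delta}$. Then $Z$ can be partitioned into pieces and a remainder of density at most $k^{-h}\rho(Z)$, so that each piece has at most $4\Delta$ fixed coordinates and density at least $k^{-8\Delta}$.*

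*Proof* Let $Z'$ be the part of $Z$ not yet assigned, and suppose that $\rho(Z')>k^{-h}\rho(Z)\ge k^{-2\Delta}$. Choose an inclusion-wise maximal $I$ such that $z_I$ takes one value on a fraction at least $k^{-3|I|/2}$ of $Z'$. The empty set has this property, so such an $I$ exists. Let $Z''$ be the corresponding subset of $Z'$. By maximality, it is a piece. Moreover,

$$k^{-2|I|}\ge\rho(Z'')\ge k^{-2\Delta-3|I|/2}.$$

Thus $|I|\le4\Delta$ and $\rho(Z'')\ge k^{-8\Delta}$. Remove $Z''$ and repeat. □

**Lemma 5** *Let $Z$ be a piece with at most $ts$ fixed coordinates. Let $J$ be a proper subset of $[K]$, and let $a_j\in V_j$, $j\in J$, be nodes whose traces are constant on $Z$. Then there is a set $A\subseteq\bigcup_{i\notin J}V_i$ of $O(k^{2s+3})$ nodes such that $W(Z,\mathbf a)\le0$ for every $\mathbf a\in\mathcal S$ that contains all the $a_j$ and avoids $A$.*

*Proof* Let $I$ be the set of fixed coordinates, and let $z$ be uniform in $Z$. For $j\in J$, the trace of $a_j$ is contained in $I$. Indeed, a point $u\notin I$ of this trace would give $1=\Pr(z_u\in a_j(u))\le2k\cdot k^{-3/2}$.

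Consider the tests $(S,\omega,\zeta)$ in which $S\subseteq U\setminus I$, the map $\omega$ takes values outside $J$, and $\zeta$ is the distribution of $z_S$. There are at most $(K+1)^m$ of them. Let $A$ be the union of the node sets given for these tests by Lemma 2. A stable set $\mathbf a$ as in the statement fails none of these tests.

For $i\notin J$, the set $P_i=X_{a_i}(z)\cap I$ is constant on $Z$. Let $\mathcal C$ be the set of patterns $(X_1,\dots,X_K)$ in which $X_j$ is the trace of $a_j$ for $j\in J$, and $X_i\cap I=P_i$ for $i\notin J$. Then $\varphi(z,\mathbf a)\in\mathcal C$ for all $z\in Z$. For any $i\notin J$, the set $\mathcal C$ is a disjoint union of cells with free index $i$ and order $|I|$. By Proposition 2,

$$\mu^-(\mathcal C)\ge2\mu^+(\mathcal C). \tag{8}$$

Take $\varphi=(X_1,\dots,X_K)\in\mathcal C$ with $|\varphi|\le s$, and let $S=\bigcup_iX_i\setminus I$. Consider the event that $z_u\in a_i(u)$ for all $i\notin J$ and all $u\in X_i\setminus I$. Its probability lies between $0.9k^{-|S|}$ and $1.1k^{-|S|}$, trivially so if $S$ is empty. This event is necessary for $\varphi(z,\mathbf a)=\varphi$.

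Since $\mathbf a$ is stable, the event is also sufficient, unless $z_u\in a_i(u)$ for some further $u\notin I\cup S$ and some $i\notin J$. Each of these at most $mK$ possibilities, together with the event, has probability at most $1.1k^{-|S|-1}$, by the test on $S\cup\{u\}$. Therefore

$$0.8\,k^{-|S|}\le\Pr\big(\varphi(z,\mathbf a)=\varphi\big)\le1.1\,k^{-|S|}.$$

The number $\kappa=|\varphi|-|S|$ is the same for all patterns in $\mathcal C$. Patterns of size greater than $s$ have no weight. Using (8), we conclude that

$$W(Z,\mathbf a)\le\rho(Z)\,k^\kappa\big(1.1\,\mu^+(\mathcal C)-0.8\,\mu^-(\mathcal C)\big)\le0. \qquad\square$$

### 5.3 The weight of a set of inequalities

Lemma 5 shows that a stable set of positive weight must contain one of a few exceptional nodes. We fix this node and repeat the argument until all $K$ nodes are fixed.

**Lemma 6** *For every $Z\subseteq\Omega$, we have $\sum_{\mathbf a\in\mathcal S}W(Z,\mathbf a)_+\le k^{7Ks}$.*

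*Proof* For $0\le l\le K$, put $\Delta_l=9^lh$ and $B_l=k^{s+(K-l)(2s+4)}$. We prove the following claim by downward induction on $l$.

*Let $T$ be a set of $l$ nodes from different classes, each with constant trace on $Z$. If $\rho(Z)\ge k^{-\Delta_l}$, then*

$$\sum_{\mathbf a\in\mathcal S:\ T\subseteq\mathbf a}W(Z,\mathbf a)_+\le B_l\,\rho(Z). \tag{9}$$

For $l=K$, this is (7). Let $l<K$, and apply Lemma 4 with $\Delta=\Delta_l$. The left-hand side of (9) is subadditive over partitions of $Z$. Since $|\mathcal S|\le k^h$, inequality (7) shows that the remainder contributes at most $k^s\rho(Z)$.

Consider a piece $Z'$. It has at most $4\Delta_l\le9^Kh=ts$ fixed coordinates, so Lemma 5 applies and gives a set $A$. Only stable sets that meet $A$ contribute on $Z'$. For each $a\in A$, split $Z'$ into at most $2^m$ parts according to the trace of $a$, and consider the stable sets containing $T\cup\{a\}$.

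- A part of density less than $k^{-h}\rho(Z')$ contributes at most $k^s\rho(Z')$, by (7).
- Every other part has density at least $k^{-h-8\Delta_l}\ge k^{-\Delta_{l+1}}$. By the induction hypothesis, these parts together contribute at most $B_{l+1}\rho(Z')$.

Summing over $a\in A$ and over the pieces, we bound the left-hand side of (9) by

$$\Big(k^s+O(k^{2s+3})\big(2^mk^s+B_{l+1}\big)\Big)\rho(Z).$$

As $B_{l+1}\ge k^s$ and $B_l=k^{2s+4}B_{l+1}$, this is at most $B_l\rho(Z)$ for large $k$. The claim follows.

If $\rho(Z)\ge k^{-h}$, the claim with $l=0$ gives the bound $B_0\le k^{7Ks}$. Otherwise, (7) gives the bound $k^s$. □

### 5.4 The size of extended formulations

We can now prove the main result.

**Theorem 1** *For every integer $K\ge2$ and every $\varepsilon>0$ there is a $\gamma>0$ with the following property. For all sufficiently large $n$, there is a graph $G$ on $n$ nodes such that every $\gamma$-relaxation of $\mathrm{STAB}_K(G)$ has at least $n^{K-\varepsilon}$ inequalities.*

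*In particular, for fixed $K\ge2$, the largest extension complexity of $\mathrm{STAB}_K(G)$ over graphs on $n$ nodes is $n^{K-o(1)}$.*

*Proof* We may assume that $\varepsilon\le1$. Let $k$ be the largest integer with $Kk^g\le n$, so that $k^g=(1-o(1))n/K$. Take the graph of Section 4, and add nodes adjacent to all others until there are $n$ nodes. This does not change $\mathcal S$, and the sets $Q_z$ remain cliques.

By Lemmas 1, 3 and 6, and since $7Ks\le7\varepsilon g/8$, every expression of $M$ as a sum of non-negative matrices of rank one has at least

$$\frac{c}{10}\,k^{h-7Ks}\ge\frac c{10}\,(k^g)^{K-7\varepsilon/8}\ge n^{K-\varepsilon}+1 \tag{10}$$

terms, for large $n$. The first part of Lemma 1 gives the lower bound on the size. The last statement follows because $\varepsilon$ is arbitrary and (ENUM) has size at most $n^K$. □

An extended formulation of the convex hull of the stable sets of size *at most* $K$ is also a $\gamma$-relaxation of $\mathrm{STAB}_K(G)$. The polytopes studied in [7,13] therefore have the same worst-case exponent $K$.

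The next consequence closes the gap left in [1], up to a factor $n^{o(1)}$.

**Corollary 1** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a bipartite graph on $n$ nodes whose edge polytope and whose stable set polytope both have extension complexity at least $n^{2-\varepsilon}$.*

*Proof* Take the graph $G$ constructed above for $K=2$. Its complement $\overline G$ is bipartite, and the edges of $\overline G$ are the members of $\mathcal S$. The edge polytope of $\overline G$ is therefore $\mathrm{STAB}_2(G)$.

Each $Q_z$ is a stable set of $\overline G$. The entry $M(z,\mathbf a)$ is its slack in the inequality $x_{a_1}+x_{a_2}\le1+\gamma$, which is valid for the stable set polytope of $\overline G$. Suppose that this polytope has a formulation of size $r$. The duality argument of Lemma 1, with rows and columns exchanged, writes $M$ as a sum of at most $r+1$ non-negative matrices of rank one. By (10), $r\ge n^{2-\varepsilon}$. □

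Finally, the graphs of Section 4 are conflict graphs of routes in a small network.

**Corollary 2** *Fix $K\ge2$ and $\varepsilon>0$. For infinitely many $n$, there are a network with at most $n^\varepsilon$ nodes and a list of $n$ paths between two of its nodes with the following property. In the space with one variable per listed path, the convex hull of the sets of $K$ edge-disjoint listed paths has extension complexity at least $n^{K-\varepsilon}$.*

*Proof* We may assume that $\varepsilon\le1$. Let $n=Kk^g$. Say that a node $a\in V_i$ *uses* the resource $i$ and all resources $(u,x)$ with $x\in a(u)$. Two nodes of $G$ are adjacent exactly when they use a common resource.

Order the $mk^2+K$ resources. The network is the complete graph on an origin $o$, a destination $d$, and two nodes $e',e''$ for each resource $e$. It has $O(k^2)$ nodes, which is at most $n^\varepsilon$ for large $k$. To a node of $G$ using the resources $e_1<\dots<e_j$, assign the path

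$$o-e_1'-e_1''-e_2'-e_2''-\dots-e_j'-e_j''-d .$$

These paths are distinct by Lemma 2. Two of them share an edge exactly when they use a common resource. The polytope in the statement is thus $\mathrm{STAB}_K(G)$, and the bound (10) applies. □

## 6 Conclusion

For every fixed $K\ge2$, enumeration gives an extended formulation of the size-$K$ stable set polyhedron whose size is optimal in the worst case, up to a factor $n^{o(1)}$. The same is true of the classical description of the stable set polytope of a bipartite graph by edge inequalities and bounds on the variables.

A polynomial saving over enumeration, such as the one in [2], must therefore use the structure of the particular conflict graph, even for $K=2$. The paths in Corollary 2 come from a prescribed list and their length grows with $n$, so that result does not address the case of three hops.

Two questions remain. Our graphs are random, and an explicit family would be of interest. We have also not estimated the $o(1)$ term. For $K=2$, it would be interesting to know whether the upper bound $O(n^2/\log n)$ can be improved by more than any fixed power of $\log n$.
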